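# A Lie-Bracket Algorithm with Entrywise Time-Steps Diagonalises Every Symmetric Matrix in O(log n · log(1/ε)) Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie-bracket algorithm of Moore, Mahony and Helmke diagonalises a symmetric matrix by gradient descent, at a rate that deteriorates as eigenvalues approach one another. We show that two changes remove this dependence. Each entry of the bracket receives its own time-step, and the diagonal target is updated and slightly perturbed at every iteration. In exact arithmetic, from every real symmetric $n\times n$ initial condition, a Schatten norm of the residual then contracts by the factor $1-c/\log n$ per step, where $c$ is a small absolute constant. This holds in expectation for a random perturbation and at every step for a greedy one. Hence $O(\log n\,\log(1/\varepsilon))$ steps give relative accuracy $\varepsilon$ in the spectral norm, whatever the spectrum. For $2^{-\sqrt n}\le\varepsilon\le1/4$, this count is optimal among recursions whose entrywise steps are bounded by a constant times the reciprocal of the distance to the diagonal matrices. Scalar time-steps subject to any fixed bound can require order $n$ iterations for a reduction that the new algorithm achieves in $O(\log^2 n)$. A rate of the same form is proved for the singular value decomposition, and the algorithm is shown to track time-varying matrices through eigenvalue crossings.

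**Key words.** eigenvalue decomposition, singular value decomposition, double-bracket flow, gradient algorithm, parallel algorithm

**AMS subject classifications.** 65F15, 15A18, 65Y20

## 1. Introduction

Brockett [5] and Chu and Driessel [6] showed that the gradient flow
$$\dot H=[H,[H,N]],\qquad [X,Y]=XY-YX,$$
diagonalises a symmetric matrix when the target $N$ is diagonal with distinct entries $\mu_i$. Moore, Mahony and Helmke [14] turned the flow into the *Lie-bracket algorithm*
$$H_{k+1}=e^{-\alpha_k[H_k,N]}H_ke^{\alpha_k[H_k,N]}.\tag{1}$$
They proposed it for parallel computation, and pointed to the time-steps and the target as freedoms that the QR and Jacobi methods lack. They proved convergence and local exponential stability, but left open whether such an algorithm can compete with established ones.

There are two obstacles. Near a diagonal matrix, (1) multiplies the $(i,j)$ entry by $1-\alpha_k(\lambda_i-\lambda_j)(\mu_i-\mu_j)$, so close eigenvalues make it slow. Away from the limit it can linger near saddle points.

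Later analyses do not remove these obstacles. General theory for Riemannian gradient descent bounds the number of steps needed to reach gradient norm $\varepsilon$ by a multiple of $\varepsilon^{-2}$ [4]. Wegner [19] takes the diagonal of $H$ as the target, and other moving targets are studied in [8]. For a discretisation of Wegner's flow with simple spectrum, Li and Feng [11] prove almost sure global convergence, with a rate that depends on the gaps and a transient that depends on the initial condition. White [20] divides the entries of the generator by differences of diagonal entries. A generator of this kind also underlies the refinement method of Ogita and Aishima [15], whose convergence theory is local.

Gap-independent guarantees are known for other families of methods. The classical bound for Jacobi's method needs order $n^2$ rotations to halve the off-diagonal norm [9]. Divide-and-conquer methods reach nearly matrix multiplication time [2], [16], [17] by recursion on subproblems.

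In this paper we show that a gradient iteration on the whole matrix, with no splitting or deflation, converges in polylogarithmically many steps. It has the form (1), with the generator replaced by
$$K_{ij}=\frac{\eta}{(\mu_i-\mu_j)^2+\delta^2}\,[H,N]_{ij}.$$
Here $\eta$ is of order $1/\log n$, and $\delta$ is of order $\eta\|H-N\|$. Before each rotation the target moves a little towards the diagonal of $H$, and each of its entries is shifted by $\pm\delta$.

The main result, Theorem 4.1, is that the residual $H_k-N_k$ contracts at the rate $1-c/\log n$ from every initial condition. The signs may be random, in which case the bound holds in expectation, or chosen by a deterministic rule. To our knowledge, no gradient algorithm for the full eigenvalue problem was previously known to have a global linear rate that is free of the gaps and polylogarithmic in the dimension. The results are in exact arithmetic, the limiting eigenvalues need not be sorted, and the constant $c$ is too small to support any claim about practical speed.

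The proof rests on one observation. Up to an orthogonal similarity and a second-order error, a step mixes the residual with an average of its own unitary conjugates. Such averaging increases no unitarily invariant norm. The shifts $\pm\delta$ make part of this average diagonal, and the movement of the target absorbs that part.

Several ingredients are borrowed. The damping is that of Levenberg and Marquardt [13], and the use of noise to leave saddle points is familiar from [7]. Fourier representations of entrywise multipliers appear in [3]. Smoothness of the Schatten norms is due to [18], [1], and is applied to random matrix recursions in [10]. Derandomisation by pairwise independence follows [12].

Section 2 defines the algorithm, §3 selects its parameters, and §4 proves convergence. Section 5 gives two lower bounds, one of which is proved in the Appendix. Section 6 treats singular values, §7 treats eigenvectors and tracking, and §8 counts operations. Section 9 concludes.

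## 2. The damped Lie-bracket algorithm

Let $n\ge2$. We write $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, and $\operatorname{diag}X$ for the diagonal part of $X$. The distance from $H$ to the diagonal matrices is
$$r(H)=\min\{\|H-D\|:D\text{ diagonal}\}.$$
Note that $|h_{ij}|\le r(H)$ for $i\ne j$, and that $\|H-\operatorname{diag}H\|\le2r(H)$.

Let $q$ be the least power of two with $q\ge\max(2,\log_2n)$. The Schatten norm $\|X\|_q$ is the $\ell^q$ norm of the singular values of $X$. Since $n^{1/q}\le2$,
$$\|X\|\le\|X\|_q\le2\|X\|.\tag{2}$$

The state of the algorithm is a symmetric matrix $H_k$ together with a diagonal target $N_k$. Our potential is
$$s_k=\|H_k-N_k\|_q.$$
If $s_k=0$, the state is left unchanged. Otherwise, take $\eta,\delta_k>0$ and a sign vector $\xi_k\in\{\pm1\}^n$, and let $\Xi_k$ be the diagonal matrix with entries $\xi_k$. The *damped Lie-bracket algorithm* is
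$$N_{k+1}=N_k+\tfrac25\eta\operatorname{diag}(H_k-N_k)+\delta_k\Xi_k,\tag{3}$$
$$(K_k)_{ij}=\frac{\eta\,[H_k,N_{k+1}]_{ij}}{(\mu_i-\mu_j)^2+\delta_k^2},\tag{4}$$
$$H_{k+1}=W(K_k)^TH_k\,W(K_k).\tag{5}$$
In (4), the $\mu_i$ are the diagonal entries of $N_{k+1}$. In (5), $W(K)$ is either $e^K$ or the Padé approximation $(I-K/2)^{-1}(I+K/2)$. All results hold for both choices.

*Remark 2.1.* The potential behind (1) is $\|U^TH_0U-N\|_F^2$ on the orthogonal group. Its derivative in the direction $U\Omega$ is $-2\langle[H,N],\Omega\rangle_F$, where $H=U^TH_0U$. Thus (4) is a negative gradient of the same potential, for $N=N_{k+1}$, in the left-invariant metric $\|[\Omega,N]\|_F^2+\delta_k^2\|\Omega\|_F^2$.

To study a single step we drop the index $k$ and write
$$E=H-N,\qquad s=s_k,\qquad M=N_{k+1},\qquad s_+=s_{k+1}.$$
With $\operatorname{ad}_MX=[M,X]$, equation (4) reads
$$K=\eta(\operatorname{ad}_M^2+\delta^2)^{-1}[H,M].\tag{6}$$
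Define also $T_M=\delta^2(\operatorname{ad}_M^2+\delta^2)^{-1}$. The next two lemmas do not require $M$ to be diagonal.

**LEMMA 2.1.** *Let $H,M,N$ be symmetric with $[M,N]=0$, let $E=H-N$, and define $K$ by (6). Let $\nu$ be the probability measure $\frac\delta2e^{-\delta|\tau|}d\tau$ on $\mathbb R$. Then*
$$T_MX=\int e^{i\tau M}Xe^{-i\tau M}\,d\nu(\tau).\tag{7}$$
*Moreover, $K$ is skew-symmetric, and*
$$\|K\|\le\frac\eta\delta\|E\|,\qquad[K,M]=\eta(E-T_ME).\tag{8}$$

*Proof.* In an eigenbasis of $M$, the map $\operatorname{ad}_M$ multiplies the $(i,j)$ entry by $x=\mu_i-\mu_j$. We have
$$\int e^{i\tau x}d\nu=\frac{\delta^2}{x^2+\delta^2},\qquad\frac i\delta\int\operatorname{sgn}(\tau)e^{i\tau x}d\nu=\frac{-x}{x^2+\delta^2}.$$
The first identity is (7). Since $[H,M]=[E,M]$, the entries of $K$ are $-\eta xE_{ij}/(x^2+\delta^2)$, so $K$ is skew-symmetric. The second identity gives
$$K=\frac{i\eta}\delta\int\operatorname{sgn}(\tau)\,e^{i\tau M}Ee^{-i\tau M}d\nu,$$
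which proves the norm bound. Finally, the entries of $[K,M]$ are $\eta x^2E_{ij}/(x^2+\delta^2)$. ∎

**LEMMA 2.2.** *Let $K$ be skew-symmetric, $W=W(K)$ and $B=[K,M]$. Then*
$$\|WMW^T-M-B\|_q\le\|K\|\,\|B\|_q.$$

*Proof.* For the exponential, $WMW^T-M=\int_0^1e^{tK}Be^{-tK}dt$, and $\|e^{tK}Be^{-tK}-B\|_q\le2t\|K\|\|B\|_q$.

For the Padé approximation, put $P=I-K/2$ and $Q=I+K/2$. Then
$$WMW^T-M=P^{-1}(QMP-PMQ)Q^{-1}=P^{-1}BQ^{-1}.$$
Both $P^{-1}$ and $Q^{-1}$ have norm at most one and lie within $\|K\|/2$ of $I$. ∎

It is essential that this error involves $M$ only through $B$, which is as small as the residual.

**PROPOSITION 2.3.** *For any sign vector $\xi$, put*
$$Y(\xi)=-\tfrac25\eta\operatorname{diag}E-\delta\Xi-\eta(E-T_ME).\tag{9}$$
*Then*
$$s_+\le\|E+Y(\xi)\|_q+\frac{2\eta^2s^2}{\delta},\qquad\|Y(\xi)\|_q\le2\delta+3\eta s.$$

*Proof.* By orthogonal invariance, $s_+=\|H-WMW^T\|_q$. By (3) and (8), $H-M-[K,M]=E+Y(\xi)$.

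The map $T_M$ does not increase $\|\cdot\|_q$, by (7). Hence $\|[K,M]\|_q\le2\eta s$. Also $\|K\|\le\eta s/\delta$, so Lemma 2.2 gives the first inequality.

The second follows from $\|\Xi\|_q\le2$ and $\|\operatorname{diag}E\|_q\le s$. The latter holds because $\operatorname{diag}E$ is the average of $SES$ over all diagonal sign matrices $S$. ∎

## 3. Step-size and target selection

As in [14], we bound the change of potential by a linear term and an explicit error, and choose the parameters from that bound. Put
$$G=(E/s)^{q-1}.$$
Then $\operatorname{tr}(GE)=s$, and Hölder's inequality gives $|\operatorname{tr}(GX)|\le\|X\|_q$ for every $X$. The following lemma is the case of even $q$ in [18], [1]. We include its short proof.

**LEMMA 3.1.** *For symmetric $Y$,*
$$\|E+Y\|_q\le s+\operatorname{tr}(GY)+\frac{q-1}{2s}\|Y\|_q^2.$$

*Proof.* Let $f(t)=\operatorname{tr}(E+tY)^q$ and $u=f^{2/q}$. The derivative $f''$ is a sum of $q(q-1)$ traces, each containing two factors $Y$ and $q-2$ factors $E+tY$. By Hölder's inequality, $f''\le q(q-1)f^{1-2/q}\|Y\|_q^2$. If $f$ never vanishes, concavity of $x\mapsto x^{2/q}$ gives
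$$u''\le\tfrac2qf^{2/q-1}f''\le2(q-1)\|Y\|_q^2.$$
If $f(t_0)=0$, then $u(t)=(t-t_0)^2\|Y\|_q^2$, and $u''$ satisfies the same bound.

Since $u(0)=s^2$ and $u'(0)=2s\operatorname{tr}(GY)$, we obtain $u(1)\le s^2+2s\operatorname{tr}(GY)+(q-1)\|Y\|_q^2$. Now use $\sqrt{u(1)}\le(u(1)+s^2)/(2s)$. ∎

Write $L(\xi)=\operatorname{tr}(GY(\xi))$. By Proposition 2.3 and Lemma 3.1, every $\xi$ satisfies
$$s_+\le s+L(\xi)+\frac{2\eta^2s^2}\delta+\frac q{2s}(2\delta+3\eta s)^2.\tag{10}$$
It remains to make $L(\xi)$ negative. Call a distribution on sign vectors *balanced* if $\mathbb E\xi_i=0$ for all $i$ and $\mathbb E\xi_i\xi_j=0$ for all $i\ne j$.

**LEMMA 3.2 (Averaging).** *For any balanced distribution,*
$$\mathbb E\,T_ME=\tfrac25\operatorname{diag}E+R,\qquad\|R\|_q\le\tfrac35s.$$
*Consequently $\mathbb EL(\xi)\le-\frac25\eta s$.*

*Proof.* Write $M=N'+\delta\Xi$, where $N'=N+\frac25\eta\operatorname{diag}E$ does not depend on $\xi$. Then
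$$e^{i\tau M}=e^{i\tau N'}\bigl(\cos(\tau\delta)I+i\sin(\tau\delta)\Xi\bigr).$$
We have $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi E\Xi=\operatorname{diag}E$, and $\operatorname{diag}E$ commutes with $N'$. Therefore
$$\mathbb E\,e^{i\tau M}Ee^{-i\tau M}=\cos^2(\tau\delta)\,e^{i\tau N'}Ee^{-i\tau N'}+\sin^2(\tau\delta)\operatorname{diag}E.$$
Integrate against $\nu$. Since $\int\cos(2\tau\delta)\,d\nu=\frac15$, the two weights integrate to $\frac35$ and $\frac25$. This proves the first assertion.

In the expectation of (9), the multiples of $\operatorname{diag}E$ now cancel, leaving $\mathbb EY=-\eta(E-R)$. Thus
$$\mathbb EL=-\eta\bigl(s-\operatorname{tr}(GR)\bigr)\le-\tfrac25\eta s.\qquad∎$$

There is a balanced distribution with small support. Take the Sylvester–Hadamard matrix of order $2^t$, where $n<2^t\le2n$, and retain $n$ of its nonconstant columns. These columns are orthogonal to each other and to the constant column. A uniformly chosen row is therefore balanced. Let $\mathcal S$ be the list of rows.

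**CONDITION 3.1.** *The signs are chosen by one of the following rules.*

- *Random rule: conditionally on the past, $\xi_k$ has a balanced distribution. Independent fair signs are an example.*
- *Greedy rule: $\xi_k$ minimises $L$ over $\mathcal S$.*

**CONDITION 3.2.** *The step-size and the damping are*
$$\eta=\frac1{3000\,q},\qquad\delta_k=10\,\eta s_k.$$

**LEMMA 3.3.** *Assume Condition 3.2, and put*
$$\rho=1-\frac\eta{10}=1-\frac1{30000\,q}.$$
*Then $\|K\|\le\frac1{10}$. The random rule gives $\mathbb Es_+\le\rho s$, and the greedy rule gives $s_+\le\rho s$.*

*Proof.* The bound on $K$ follows from (8). The third term on the right of (10) equals $\eta s/5$. The fourth equals $\frac{529}{6000}\eta s\le\eta s/10$. Hence
$$s_+\le s+L(\xi)+\tfrac3{10}\eta s.$$
Lemma 3.2 gives the claim for the random rule. It also gives the claim for the greedy rule, since the minimum of $L$ over $\mathcal S$ is at most its mean. ∎

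## 4. Stability analysis

Lemma 3.3 applies at every state with $s>0$, so there is no transient phase to analyse separately. We collect its consequences.

**THEOREM 4.1.** *Let $H_0$ be any real symmetric $n\times n$ matrix and $N_0$ any diagonal matrix. Run (3)–(5) under Conditions 3.1 and 3.2. With the greedy rule, the following statements hold.*

(i) *The recursion is isospectral, and its fixed points are exactly the states with $H=N$.*

(ii) *For every $k$, $s_{k+1}\le\rho s_k$.*

(iii) *If $N_0=\operatorname{diag}H_0$, then $\|H_k-N_k\|\le4\rho^kr(H_0)$. In particular,*
$$\|H_k-N_k\|\le\varepsilon\,r(H_0)\le\varepsilon\|H_0\|\qquad\text{whenever}\qquad k\ge30000\,q\log(4/\varepsilon).$$

(iv) *Both $H_k$ and $N_k$ converge to a diagonal matrix $\Lambda$ whose entries are the eigenvalues of $H_0$ in some order, and*
$$\|H_k-\Lambda\|\le111\,\rho^ks_0.$$

*With the random rule, the recursion is isospectral, (ii) holds in conditional expectation, the bounds in (iii) and (iv) hold in expectation, and the convergence is almost sure.*

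*Proof.* Each $W(K_k)$ is orthogonal. Together with Lemma 3.3, this proves (i) and (ii). For (iii), use (2) to obtain $s_0\le2\|H_0-\operatorname{diag}H_0\|\le4r(H_0)$.

For (iv), equation (3) gives $\|N_{k+1}-N_k\|\le11\eta s_k$. Thus
$$\sum_{j\ge k}\mathbb E\|N_{j+1}-N_j\|\le\frac{11\eta}{1-\rho}\,\rho^ks_0=110\,\rho^ks_0.$$
It follows that $\sum s_k<\infty$ almost surely and that $N_k$ has a diagonal limit $\Lambda$. Then $H_k\to\Lambda$ as well, with the stated bound, and $\Lambda$ has the spectrum of $H_0$. For the greedy rule, omit the expectations. ∎

*Remark 4.1.* With the random rule and $N_0=\operatorname{diag}H_0$, Markov's inequality gives accuracy $\varepsilon\,r(H_0)$ with probability at least $1-\theta$ after $30000\,q\log(4/(\varepsilon\theta))$ steps.

*Remark 4.2.* The proofs of §§2–4 apply to complex Hermitian matrices, with transposes replaced by adjoints.

## 5. Lower bounds

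We first show that the factor $\log n$ in the rate is necessary for a class of algorithms containing ours.

**CONDITION 5.1.** *The recursion has the form (5) with $K_k$ skew-symmetric. For a constant $C$, whenever $r(H_k)>0$,*
$$|(K_k)_{ij}|\le C\,\frac{|(H_k)_{ij}|}{r(H_k)}\qquad(i\ne j).$$

Subject to this bound, $K_k$ may be chosen in any way. The damped algorithm satisfies the condition with $C=1/20$, because $|x|/(x^2+\delta^2)\le1/(2\delta)$ and $s_k\ge r(H_k)$. So does (1) with the constant time-step $1/(4\|H_0\|_F\|N\|_F)$ of [14], for $C=1/2$.

**THEOREM 5.1.** *Let $1\le p\le n/2$ be an integer and let $b=\lfloor n/p\rfloor$. There is a symmetric $H_0$ with $\|H_0\|=1$ such that, for every recursion satisfying Condition 5.1,*
$$r(H_k)\le2^{-p-1}\qquad\text{implies}\qquad k\ge\frac{p\log(b/2)}{12\,C}.$$
*In particular, for $n\ge9$ and $2^{-\sqrt n}\le\varepsilon\le\frac14$, the worst-case number of steps needed to reach $r(H_k)\le\varepsilon\|H_0\|$ is $\Omega(C^{-1}\log n\,\log(1/\varepsilon))$.*

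*Proof.* Let $H_0$ be the direct sum of a zero matrix and the $p$ blocks $\sigma_jvv^T$, where $\sigma_j=2^{1-j}$ and $v=b^{-1/2}(1,\dots,1)^T\in\mathbb R^b$. Let $k_*$ be the first time at which $r_k:=r(H_k)\le2^{-p-1}$.

Up to time $k_*$, Condition 5.1 preserves the block structure. Block $j$ therefore remains of the form $\sigma_jvv^T$, for a unit vector $v$ that depends on $j$ and $k$. Call the block *spread* if $\|v\|_\infty^2\le\frac12$.

*A spread block forces $r_k>\sigma_j/3$.* Choosing signs one at a time against the running sum, we find a diagonal sign matrix $S$ with $|v^TSv|\le\|v\|_\infty^2\le\frac12$. For every diagonal $D$,
$$2\|vv^T-D\|\ge\|vv^T-Svv^TS\|=\sqrt{1-(v^TSv)^2}\ge\sqrt3/2.$$
Since $\sqrt3/4>1/3$, the assertion follows.

*Each step localises $v$ by a bounded factor.* Within block $j$ we have $W(K)^Tv=v-Kx$, where $x=\int_0^1e^{-tK}v\,dt$ or $x=(I+K/2)^{-1}v$. In either case $x$ has Euclidean norm at most one. Hence
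$$|(Kx)_i|\le\frac{C\sigma_j}{r_k}|v_i|\sum_l|v_l||x_l|\le\frac{C\sigma_j}{r_k}|v_i|.$$
So $\log\|v\|_\infty$ increases by at most $C\sigma_j/r_k$ at step $k$.

No block is spread at time $k_*$, since $r_{k_*}\le\sigma_p/4$. Let $t_j\le k_*$ be the first time at which block $j$ is not spread. Then
$$\sum_{k<t_j}\frac{C\sigma_j}{r_k}\ge\frac12\log\frac b2.$$
Sum this over $j$. For fixed $k$, every block with $t_j>k$ has $\sigma_j<3r_k$, so these $\sigma_j$ add up to less than $6r_k$. Therefore $6Ck_*\ge\frac p2\log(b/2)$.

For the last assertion, take $p=\lfloor\log_2(1/\varepsilon)\rfloor-1$, so that $b\ge\lfloor\sqrt n\rfloor$. ∎

The second bound shows that moving the target and lengthening the steps in (1) cannot replace entrywise time-steps.

**THEOREM 5.2.** *For every even $n\ge4$ there is a diagonal matrix $\Lambda$ with distinct entries and the following property. For each $R>0$ there is a nondiagonal $H_0$, orthogonally similar to $\Lambda$, such that every recursion*
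$$H_{k+1}=e^{-\alpha_k[H_k,N_k]}H_ke^{\alpha_k[H_k,N_k]}$$
*with diagonal $N_k$ and scalar $\alpha_k$ satisfying $|\alpha_k|\,\|N_k\|\le R$ has*
$$r(H_m)\ge\frac{r(H_0)}{3n}\qquad\text{for all }m\le\frac{n-2}8.$$

The proof is in the Appendix. The targets and time-steps may depend on $H_0$ in any way, and descent is not assumed. By Theorem 4.1(iii), the damped algorithm reduces $r$ by more than this factor in $O(\log^2n)$ steps.

## 6. Singular value computations

Let $H_0\in\mathbb R^{m\times n}$ with $m\ge n$. Following [14], put
$$\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$
In this section, $q$ is defined for the order $m+n$, and $s_k=\|\widehat H_k-\widehat N_k\|_q$. The matrices $N_k$ and $\Xi_k$ are diagonal of size $m\times n$, and the target is again updated by (3).

Define the generator by applying (6) to $\widehat H_k$ and $\widehat M$, where $M=N_{k+1}$. The map $\operatorname{ad}_{\widehat M}$ exchanges block-diagonal and block-off-diagonal matrices. The generator is therefore block diagonal, with skew-symmetric blocks $K^L$ and $K^R$. The *damped singular value algorithm* is
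$$H_{k+1}=W(K^L)^TH_k\,W(K^R).\tag{11}$$

The generator is still computed entrywise. The vectors $(e_i\pm e_{m+i})/\sqrt2$, $i\le n$, are eigenvectors of $\widehat M$ with eigenvalues $\pm\mu_i$, and $e_{n+1},\dots,e_m$ lie in its kernel. Put $\varphi(x)=\eta x/(x^2+\delta^2)$. For $i,j\le n$, this change of basis gives
$$K^L_{ij},\,K^R_{ij}=\frac{h_{ij}+h_{ji}}2\,\varphi(\mu_j-\mu_i)\pm\frac{h_{ij}-h_{ji}}2\,\varphi(\mu_j+\mu_i),$$
with the plus sign for $K^L$. For $j\le n<i$ we have $K^L_{ij}=-K^L_{ji}=h_{ij}\varphi(\mu_j)$. The remaining entries vanish.

**THEOREM 6.1.** *Let $H_0$ be any real $m\times n$ matrix, $m\ge n$, and let $N_0$ be diagonal. Take $\eta=1/(20000\,q)$ and $\delta_k=20\eta s_k$. Choose the signs by Condition 3.1, with $L$ formed from the augmented matrices. Then (11) preserves singular values, and*
$$s_{k+1}\le\Bigl(1-\frac1{400000\,q}\Bigr)s_k.$$
*The matrices $H_k$ and $N_k$ converge to a diagonal matrix whose entries are the singular values of $H_0$, up to order and sign. For the random rule, the inequality holds in conditional expectation and the convergence is almost sure.*

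*Proof.* Augmented diagonal matrices commute with one another, so Lemmas 2.1, 2.2 and 3.1 apply. For balanced signs,
$$\mathbb E\,\widehat\Xi\widehat E\widehat\Xi=\widehat{\operatorname{diag}E}.$$
In particular $\|\widehat{\operatorname{diag}E}\|_q\le s$. Also $\|\widehat\Xi\|_q\le2$. Proposition 2.3 and inequality (10) therefore hold for the augmented matrices.

Only Lemma 3.2 changes. The matrix $\Pi=\widehat\Xi^2$ is a coordinate projection that does not depend on $\xi$, and
$$e^{i\tau\delta\widehat\Xi}=C_\tau+i\sin(\tau\delta)\widehat\Xi,\qquad C_\tau=I-\Pi+\cos(\tau\delta)\Pi.$$
The computation in that lemma gives
$$\mathbb E\,T_{\widehat M}\widehat E=\tfrac25\widehat{\operatorname{diag}E}+R,\qquad R=\int e^{i\tau\widehat{N'}}C_\tau\widehat EC_\tau e^{-i\tau\widehat{N'}}d\nu.$$
The first diagonal block of $C_\tau$ is a contraction, and the second is $\cos(\tau\delta)I_n$. Thus $\|C_\tau\widehat EC_\tau\|_q\le|\cos(\tau\delta)|\,s$. By the Cauchy–Schwarz inequality, $\|R\|_q\le\sqrt{3/5}\,s\le\frac45s$. Hence $\mathbb EL\le-\eta s/5$.

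With the present parameters, the last two terms of (10) are $\eta s/10$ and $\frac{1849}{40000}\eta s\le\eta s/20$. The net decrease is at least $\eta s/20$, as claimed. Convergence follows as in Theorem 4.1, using $\|N_{k+1}-N_k\|\le21\eta s_k$. ∎

## 7. Associated orthogonal algorithms

For the symmetric problem, accumulate the rotations by
$$U_{k+1}=U_kW(K_k),\qquad U_0=I.$$
Then $H_k=U_k^TH_0U_k$, so $\|H_0-U_kN_kU_k^T\|\le s_k$. Accumulating the two factors in (11) gives the corresponding bound for the singular value decomposition. In the symmetric case we show that the factors themselves converge, even when eigenvalues are repeated.

**THEOREM 7.1.** *Under the assumptions of Theorem 4.1, $U_k$ converges to an orthogonal matrix $U$ with $H_0=U\Lambda U^T$. For the random rule, this holds almost surely.*

*Proof.* Since $\|W(K)-I\|\le\|K\|$ and $\sum s_k<\infty$, it suffices to prove $\|K_k\|=O(s_k)$. If $H_0$ is a multiple of $I$, then $K_k=0$. Otherwise let $g>0$ be the least gap between distinct eigenvalues. Take $k$ so large that $s_k$, $\|N_k-\Lambda\|$ and $\|N_{k+1}-\Lambda\|$ are all at most $g/4$.

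If $\Lambda_{ii}\ne\Lambda_{jj}$, then $|\mu_i-\mu_j|\ge g/2$, and (4) gives $|(K_k)_{ij}|\le2\eta s_k/g$.

Now let $\mathcal I$ be the set of indices at which $\Lambda$ takes a given value $\lambda$, and let $\mathcal J$ be its complement. Put $X=H_k-\lambda I$. The block $X_{\mathcal{JJ}}$ has an inverse of norm at most $2/g$. Since $X$ has rank $|\mathcal J|$, the Schur complement of this block vanishes. Therefore
$$\|X_{\mathcal{II}}\|=\|X_{\mathcal{IJ}}X_{\mathcal{JJ}}^{-1}X_{\mathcal{JI}}\|\le2s_k^2/g.$$
For distinct $i,j\in\mathcal I$, it follows that $|(K_k)_{ij}|\le|h_{ij}|/(20s_k)\le s_k/(10g)$. ∎

Because the contraction holds at every state, the matrix may also change between steps. Let $A_0,A_1,\dots$ be symmetric. At time $k$, apply one step to $H_k=U_k^TA_kU_k$ and $N_k$, obtaining $U_{k+1}$ and $N_{k+1}$.

**THEOREM 7.2.** *Assume Conditions 3.1 and 3.2, and suppose that $\|A_{k+1}-A_k\|\le v$ for all $k$. Then $\|U_{k+1}-U_k\|\le\frac1{10}$ and*
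$$\|A_k-U_kN_kU_k^T\|\le\rho^ks_0+60000\,q\,v.$$
*For the random rule, the last bound holds in expectation. The matrix $A_{k+1}$ may depend on the first $k+1$ steps, and its eigenvalues are unrestricted.*

*Proof.* Lemma 3.3, the triangle inequality and (2) give $s_{k+1}\le\rho s_k+2v$, in conditional expectation for the random rule. Sum the geometric series. ∎

## 8. Computational considerations

We count exact real operations, allowing comparisons and square roots. Forming $E^{q-1}$ and $s$ takes $O(\log q)$ matrix products and $\log_2q$ square roots. Equations (3) and (4) take $O(n^2)$ operations.

The greedy rule is no more expensive. Up to a term independent of $\xi$,
$$L(\xi)=-\delta\sum_iG_{ii}\xi_i+\eta\sum_{i\ne j}\frac{\delta^2\,G_{ij}E_{ij}}{\bigl(N'_{ii}-N'_{jj}+\delta(\xi_i-\xi_j)\bigr)^2+\delta^2}.$$
Each summand depends on at most two signs. Thus $L$ is a quadratic polynomial in $\xi$, whose coefficients cost $O(n^2)$ operations. Its values on all of $\mathcal S$ follow from one matrix product of order at most $2n$.

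The inversion in the Padé approximation can also be replaced by a few products.

**COROLLARY 8.1.** *Let $H_0$ be symmetric with $\|H_0\|\le1$, and let $0<\varepsilon\le\frac12$. The greedy algorithm, with a truncated Padé approximation, computes a diagonal $N$ and a matrix $\widetilde U$ such that, for some orthogonal $U$,*
$$\|\widetilde U-U\|\le\varepsilon,\qquad\|H_0-UNU^T\|\le\varepsilon.$$
*It performs $O(\log n\,\log(1/\varepsilon))$ steps. Each uses $O(\log\log(n/\varepsilon))$ matrix products and sums of order at most $2n$, and $O(n^2)$ further operations.*

*Proof.* Take $N_0=\operatorname{diag}H_0$, and let $k$ be least with $4\rho^k\le\varepsilon/2$. Replace the Padé approximation $W=W(K)$ by
$$\widetilde W=(I+K/2)\prod_{j<t}\bigl(I+(K/2)^{2^j}\bigr)=W\bigl(I-(K/2)^{2^t}\bigr).$$
Since $\|K\|\le\frac1{10}$, we have $\|\widetilde W-W\|\le\zeta:=20^{-2^t}$.

Suppose $k\zeta\le\frac12$. The computed iterates $\widetilde H_j$, $j\le k$, have norm at most $(1+\zeta)^{2k}\le3$. Each computed step therefore differs by at most $9\zeta$ from the exact step taken at the same state.

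Let $U_j$ and $\widetilde U_j$ be the products of the first $j$ matrices $W$ and $\widetilde W$. Theorem 7.2, applied to $A_j=U_j\widetilde H_jU_j^T$, gives $\|\widetilde H_k-N_k\|\le\varepsilon/2+O(q\zeta)$. Also $\|\widetilde U_k-U_k\|\le2k\zeta$ and $\widetilde H_k=\widetilde U_k^TH_0\widetilde U_k$. Hence
$$\|H_0-U_kN_kU_k^T\|\le\varepsilon/2+O((q+k)\zeta).$$
A choice $t=O(\log\log(n/\varepsilon))$ makes both errors at most $\varepsilon$. ∎

A recursive bilinear multiplication algorithm with exponent $\omega>2$ has work $O(n^\omega)$ and depth $O(\log n)$. The other operations above are entrywise operations, sums and minima. The gradient algorithm thus has work $n^\omega\operatorname{polylog}(n/\varepsilon)$ and depth $\operatorname{polylog}(n/\varepsilon)$. Its work matches that of divide-and-conquer [2], [16], [17] up to logarithmic factors. We do not claim a smaller operation count than those methods, and we have not carried out a floating-point analysis.

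## 9. Conclusion

With entrywise time-steps and a perturbed moving target, the Lie-bracket algorithm converges from every initial condition at a linear rate that is independent of the spectrum and depends only logarithmically on the dimension. That dependence is optimal under Condition 5.1, and bounded scalar time-steps cannot achieve it. The same argument covers the singular value decomposition and time-varying symmetric matrices.

Two questions remain. The first is how far the constants can be reduced by a line search on the potential. The second is whether damping that varies across the matrix, which Condition 5.1 largely excludes, can bring the number of steps down to $O(\log(n/\varepsilon))$.

## 10. Appendix

*Proof of Theorem 5.2.* Write $n=2b$. Choose algebraically independent real numbers $a_1,\dots,a_b$ at mutual distances at least $2$. The numbers $1/(a_i-a_j)$, $i<j$, are linearly independent over $\mathbb Q$, because the corresponding rational functions have distinct poles. Hence there is $\gamma>0$ such that every nonempty signed sum of these numbers, over distinct pairs, has modulus at least $\gamma$.

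Choose $\theta\in(0,1)$ with $2n\theta<\gamma$. Then choose $\beta\in(0,\theta)$ with
$$\Bigl(\frac1{4n\beta}-1\Bigr)\theta^n>\frac12.\tag{12}$$
Let the diagonal entries $\lambda_x$ of $\Lambda$ be the numbers $a_i$ and $a_i+\beta$. The two indices belonging to $a_i$ form *cluster $i$*. Entries in different clusters differ by at least one.

**LEMMA 10.1.** *Let $0\le m\le(b-1)/4$, and let $d_0,\dots,d_{m-1}$ be real functions on the $n$ indices. Put*
$$f_k(x,y)=1-(\lambda_x-\lambda_y)\bigl(d_k(x)-d_k(y)\bigr).$$
*Then $\bigl|\prod_{k<m}f_k(x,y)\bigr|>\frac12$ for some $x\ne y$.*

*Proof.* The case $m=0$ is trivial. Let $m\ge1$, and suppose that all these products have modulus at most $\frac12$.

Fix clusters $i<j$. Let $x,x'$ be the indices of cluster $i$, and let $y$ be an index of cluster $j$. Since $(1-\frac1{2m})^m\ge\frac12$, some $k$ satisfies $\beta|d_k(x)-d_k(x')|\ge\frac1{2m}$. After exchanging $x$ and $x'$ if necessary, $|d_k(x)-d_k(y)|\ge1/(4m\beta)$. Thus
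$$|f_k(x,y)|\ge\frac1{4n\beta}-1.$$
By (12), some other factor must satisfy $|f_l(x,y)|<\theta$. For this $l$,
$$\Bigl|d_l(x)-d_l(y)-\frac1{a_i-a_j}\Bigr|<\theta+\beta<2\theta.\tag{13}$$
Draw the edge $\{x,y\}$ and give it the colour $l$.

Doing this once for each pair of clusters produces $b(b-1)/2$ edges on $n$ vertices. No cycle has a single colour. Indeed, the differences of $d_l$ sum to zero around such a cycle. By (13), a nonempty signed sum over distinct pairs would then have modulus less than $2n\theta<\gamma$.

Each colour therefore has at most $2b-1$ edges. This gives $m\ge b(b-1)/(2(2b-1))>(b-1)/4$, a contradiction. ∎

Let $\Omega$ be the skew-symmetric matrix with off-diagonal entries $1/(\lambda_x-\lambda_y)$, and put $H_0=e^{-t\Omega}\Lambda e^{t\Omega}$. Then
$$H_0=\Lambda+tF+O(t^2),$$
where $F$ has zero diagonal and all other entries equal to one.

Let $d_k$ list the diagonal entries of $\alpha_kN_k$. A step sends $\Lambda+tX+O(t^2)$ to
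$$\Lambda+t\bigl(X+[\Lambda,[X,\alpha_kN_k]]\bigr)+O(t^2).$$
To first order, it multiplies $X_{xy}$ by $f_k(x,y)$. Consequently, for $x\ne y$,
$$(H_m)_{xy}=t\prod_{k<m}f_k(x,y)+O(t^2).$$
The error is uniform over $m\le n$ and over all choices with $|\alpha_k|\|N_k\|\le R$.

Choose $t>0$ sufficiently small in terms of $\Lambda$ and $R$. Lemma 10.1 then gives $r(H_m)\ge t/3$ for all $m\le(n-2)/8$, while $0<r(H_0)\le nt$. ∎
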